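# Worst-Case Replanning Bounds for Decentralized Prioritized Planning of Multiple Mobile Robots

Claude

*Autonomous unpublished manuscript*

**Abstract**—Centralized prioritized planning calls the single-robot planner once for each of $n$ robots. Decentralized variants let the robots plan in parallel and pay for it by replanning. We ask how much replanning is unavoidable when the robots do not know in advance whom they interact with. We assume reliable broadcast and optimal black-box planners that break ties consistently and never fail.

We prove three results. a) The asynchronous algorithm of Čáp et al. can make exponentially many planner calls, whatever the timing. b) Given a bound $D$ on the longest chain of interacting robots, the centralized solution can be computed in $O(D)$ rounds with $O(n^{3/2})$ calls. This is optimal in the worst case over $D$, even among randomized protocols. Without a bound on $D$, $O(n^{3/2}\sqrt{\log n})$ calls suffice. c) If the number of rounds may not exceed the size of the largest cluster of interacting robots, we determine the optimal number of calls exactly. It is $n+\frac n2\log_2 n$ when $n$ is a power of two. The lower bounds hold for identical discs on specially constructed roadmaps in valid infrastructures.

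*Note to Practitioners*—A robot that replans as soon as it sees a conflict often reacts to a trajectory that is about to be withdrawn, and such reactions can multiply. We give two rules that tell a robot when to wait. Both use only the broadcast trajectories. Under the assumptions above, both return the same trajectories as a central solver. Our guarantees concern planner calls in the worst case, and we report no experiments.

## I. Introduction

In prioritized planning [2], robots plan in a fixed order and each avoids the trajectories of those before it. Čáp, Novák, Kleiner and Selecký [1] introduced a revised version, RPP, in which a robot also avoids the start positions of the later robots. They proved that RPP cannot fail in a *valid infrastructure*, where any two endpoints are joined by a path clear of the other endpoints.

They studied two decentralized implementations. The synchronized one, SD-RPP, follows Velagapudi et al. [3]. The asynchronous one, AD-RPP, continues their earlier work [4]. They proved that both terminate. In their experiments AD-RPP was faster but replanned more often, and both returned somewhat longer trajectories than RPP. This raises a question: *how much replanning is needed to obtain the parallel speed-up, and must solution quality be lost?*

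If the graph of possible interactions is known, no replanning is needed. Each robot waits for its higher-priority neighbors, and the number of rounds is the depth $D$ of the graph. Distributed model predictive control uses this approach, with a coupling graph computed in advance, for example from reachable sets [5], [6]. In the setting of [1], however, each robot may have a private planner, and an interaction is discovered only when two computed trajectories conflict.

Several methods discover dependencies in this way. Independence detection [7] merges groups of robots whose plans conflict. Priority-based search [8] replans in topological order of the precedences found so far. Block-STM [9] executes ordered transactions speculatively, validates them, and waits on known dependencies. Wasted speculative work has been bounded for particular greedy and incremental algorithms, mostly under a random task order [10], [11]. For arbitrary unknown interactions and a fixed order, we know of no earlier subquadratic bound on calls with $O(D)$ rounds, and of no superlinear lower bound.

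We contribute an analysis of AD-RPP and two new algorithms, called blockwise (BD-RPP) and groupwise (GD-RPP). In the table, $m$ is the size of the largest component of the interaction graph. All entries refer to the black-box model of Section II.

| Algorithm | Rounds, at most | Calls, worst case | Always returns the RPP solution |
|---|---|---|---|
| RPP | $n$ | $n$ | yes |
| SD-RPP | $D$ | $n(n+1)/2$ | no |
| AD-RPP | no rounds | $2^n-1$ | no |
| BD-RPP, $D$ given | $6D$ | $\le 21n\lceil\sqrt n\rceil$ | yes |
| BD-RPP, $D$ unknown | $9D$ | $O(n^{3/2}\sqrt{\log n})$ | yes |
| GD-RPP | $m$ | $w(n)\le n+\frac n2\log_2n$ | yes |

We also prove two lower bounds. For $D\le\sqrt n$, finishing in $O(D)$ rounds requires $\Omega(nD)$ calls, which is $\Omega(n^{3/2})$ at $D=\lfloor\sqrt n\rfloor$. Always finishing in $m$ rounds requires $w(n)$ calls. Both bounds hold even if any conflict-free output is accepted.

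## II. Problem Definition

The robots are numbered $1,\dots,n$ from the highest priority to the lowest. Each has a set of *admissible* trajectories. For RPP, these lead from its start to its goal, stay there, respect its motion constraints, and avoid the starts of lower-priority robots. They may be restricted to a roadmap. They are totally ordered by preference, for instance by arrival time with a fixed rule for ties. Trajectories of two robots *conflict* if the bodies intersect at some time.

Let $X$ be a finite set of admissible trajectories of robots $1,\dots,i-1$. A *call* $B_i(X)$ returns the most preferred admissible trajectory of robot $i$ that conflicts with no member of $X$. We assume that it exists. In a valid infrastructure some conflict-free trajectory always exists, since the robot can wait until the others have arrived [1]. The *centralized solution* is
$$\pi_i^*=B_i(\{\pi_1^*,\dots,\pi_{i-1}^*\}),\qquad i=1,\dots,n.$$

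A *protocol* proceeds in rounds. In a round, each robot may make one call. Its argument may be any set of trajectories returned to higher-priority robots in earlier rounds. The planners are black boxes: decisions may depend only on the given parameters, on random bits, and on which of the returned trajectories are equal or conflict.

Finally the protocol selects one returned trajectory for each robot. It *solves* the instance if these are pairwise conflict-free. A randomized protocol must do so, within its round limit, for every outcome of its random bits.

**Problem 1 (Replanning Problem).** Given a limit on the number of rounds, solve every instance with as few calls as possible.

### Notation

The *candidates* of robot $i$ are defined recursively by
$$C_i=\{B_i(X):X\subseteq C_1\cup\dots\cup C_{i-1}\}.$$
They include everything a protocol can obtain. The *interaction graph* has an arc $j\to i$ if $j<i$ and a candidate of $j$ conflicts with a candidate of $i$. We then call $j$ a *predecessor* of $i$. The *depth* is the largest number of robots on a directed path. The *cluster size* $m$ is the size of the largest connected component, with directions ignored. A protocol is not told this graph.

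We use the following properties of the planner.

**Proposition 2.**

1. If $B_i(X)\ne B_i(Y)$, then one of these two trajectories conflicts with a member of the symmetric difference $X\triangle Y$.
2. If $Y\subseteq X$ and $B_i(Y)$ conflicts with no member of $X$, then $B_i(X)=B_i(Y)$.
3. If two sets $X,Y$ of candidates contain the same trajectories of predecessors of $i$, then $B_i(X)=B_i(Y)$.

*Proof.* For 1), suppose $B_i(X)$ is the preferred one. It was not returned for $Y$, so it conflicts with a member of $Y$. That member cannot lie in $X$. For 2), $B_i(Y)$ is feasible for $X$ and is best in a set containing all trajectories feasible for $X$. Part 3) follows from 1), because both answers are candidates. ∎

### Assumptions on Communication

As in [1], broadcast is reliable and preserves the order of messages. The result of every call is broadcast.

In our two algorithms, the calls of a round and the decision to stop are determined by the earlier broadcasts. Each robot can therefore compute which messages to wait for. The algorithms thus run under arbitrary message delays with one broadcast per call, and need no separate barrier or termination detection.

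## III. The Existing Decentralized Algorithms

### Constructing Hard Instances

We describe hard instances by *list systems*. Each robot has a finite ordered list of *options*, and some pairs of options of different robots are declared to conflict. The last option of a robot must conflict with no option of a higher-priority robot. A call returns the first option that conflicts with no member of its argument.

**Proposition 3.** Every list system is realized by unit discs of maximum speed $1$ in a valid infrastructure, with planners that minimize arrival time on a roadmap and may wait or reverse. That is, options correspond to trajectories with the same conflicts and the same answers to calls. The roadmap has size polynomial in the numbers of options and conflicts.

*Proof.* In a large empty rectangle, give robot $i$ the start $s_i=(10i,0)$ and the goal $g_i=(10i,-10)$. These endpoints form a valid infrastructure. Put $z=(0,10)$ and $\Lambda=10n+20$. Choose $\varepsilon>0$ smaller than the reciprocal of the longest list length.

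A *loop* of robot $i$ is a closed polygonal path from $s_i$ that stays within distance $1$ of $s_i$. Loops of every length exist. Its *excursion* goes from $s_i$ through $(10i,10)$ to $z$ and back.

Let $e_1,\dots,e_M$ be the conflicting pairs. The route for the $a$-th option of robot $i$ begins with $M$ pieces, each of length $2\Lambda$:

- If the option is not in $e_k$, the $k$-th piece is a loop.
- If it is in $e_k$, the $k$-th piece is the excursion, preceded and followed by loops of equal length. The midpoint of the piece is then $z$.

The route ends with a loop of length $a\varepsilon$ and the segment to $g_i$. Its length is $L+a\varepsilon$, where $L=2\Lambda M+10$.

The roadmap consists of these routes. They may cross or overlap in the plane, but as paths of the roadmap they share only end vertices. To connect the roadmap, also join every two endpoints by a path longer than $L+1$ that is clear of the other endpoints.

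Identify each option with the full-speed traversal of its route. It avoids the endpoints of all other robots. During the $k$-th piece, the two options in $e_k$ meet at $z$, and all other pairs of options of different robots stay at distance at least $8$. After the last piece, each robot stays within distance $1$ of its own vertical line. Hence the conflicts are exactly the declared ones.

Let $X$ be a set of higher-priority options, and let $a$ be the first option of $i$ that $X$ does not block. A roadmap trajectory arriving by time $L+a\varepsilon$ must traverse a route $a'\le a$ of robot $i$. It can lag behind the full-speed traversal by at most $(a-a')\varepsilon<1$. If $a'<a$, it is therefore within distance $1$ of $z$ at a time when a member of $X$ is at $z$, which is a conflict. If $a'=a$, it is option $a$ itself. So option $a$ is the unique optimum. ∎

### Synchronized Implementation

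In SD-RPP, every robot plans in round 1. In later rounds, a robot replans if its trajectory conflicts with the current trajectory of a higher-priority robot.

Suppose that the longest directed path ending at a robot has $d$ robots. By induction, its predecessors make no call after round $d-1$, so it makes none after round $d$. On an instance of depth $D$, SD-RPP thus uses at most $D$ rounds of calls and at most $\min\{nD,\,n(n+1)/2\}$ calls.

### Asynchronous Implementation

In AD-RPP, every robot first calls $B_i(\emptyset)$ and broadcasts the result. It then handles the messages of higher-priority robots one at a time. It stores the latest trajectory of each sender. Whenever its own trajectory conflicts with the store, it replans against the store and broadcasts the result.

Čáp et al. observe that two conflicts may cause two replannings here where SD-RPP needs one. We show that this effect can compound, much as it does in the asynchronous Bellman–Ford algorithm [14]. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

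**Theorem 4.** AD-RPP makes at most $2^n-1$ calls. There is a roadmap instance in a valid infrastructure on which every execution makes exactly that many. There is also one of polynomial size on which robot $n$ alone makes $F_{n+2}-1$ calls in every execution.

*Proof.* Let $c_i$ be the number of calls of robot $i$. Each message causes at most one call, so $c_i\le1+\sum_{j<i}c_j$. This gives $c_i\le2^{i-1}$.

For the lower bounds, fix $k\ge1$ and let $P_i=\{j\ge1:i-k\le j<i\}$. The options of robot $i$ are the vectors $x\in\{0,1\}^{P_i}$, ordered by increasing number of ones, followed by one option without conflicts. The *color* of $x$ is $(1+\sum_jx_j)\bmod2$. Option $x$ conflicts with a vector option $y$ of robot $j\in P_i$ exactly when $x_j$ differs from the color of $y$. We proceed by induction on $i$.

**Induction assumption:** For every $j<i$ and every $r$, the $r$-th broadcast of robot $j$ has color $r\bmod2$.

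**Base step (robot 1):** It broadcasts only the empty vector, whose color is $1$.

**Induction step (robot $i$):** We claim that after handling $r_j$ messages from each $j\in P_i$, the robot has made $1+\sum_jr_j$ calls and holds the vector with $x_j=r_j\bmod2$. This holds initially.

The next message from $j\in P_i$ has color $(r_j+1)\bmod2$, so it forces a call. The store prescribes the coordinates of all robots already heard from, and the preference order sets the others to zero. The call therefore flips $x_j$ and nothing else. Messages from outside $P_i$ cause no call. This proves the claim, and shows that the $r$-th broadcast of $i$ has color $r\bmod2$.

Consequently $c_i=1+\sum_{j\in P_i}c_j$ in every execution. For $k=n$ we get $c_i=2^{i-1}$. For $k=2$ we get $c_i=F_{i+2}-1$, with at most five options per robot. Proposition 3 completes the proof. ∎

Robot $n$ makes its calls one after another, so AD-RPP can be exponentially slower than RPP even with instantaneous communication.

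Reading all waiting messages at once, or interrupting a running call as in [4], does not improve the worst-case count. Consider the schedule that always runs the lowest-priority robot that has work to do. In it, no robot has two waiting messages from higher-priority robots or receives one during a call.

Finally, take $k=1$ and run SD-RPP. Robot $i$ then calls in rounds $1,\dots,i$, so the bound $n(n+1)/2$ is attained.

## IV. Blockwise Decentralized Planning

We want to keep the speed of SD-RPP with fewer calls. A natural rule is to wait while any robot on which one is known to depend still has to replan. A robot then replans again only after learning of a new dependency, but this can still happen up to $n-1$ times.

We therefore cut the priority order into $q=\lceil n/b\rceil$ consecutive *blocks* of at most $b$ robots. Within a block, a robot can learn of only $b-1$ dependencies. Between blocks, trajectories are passed on only occasionally. This costs little time, because a directed path changes block at most $q-1$ times. The last observation also underlies Valiant's depth reduction [12], and charging work to newly related pairs is familiar from incremental topological ordering [13].

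The algorithm BD-RPP maintains the following data.

- Each robot has a current trajectory $\pi_i$ and is either *pending* or *idle*.
- The *snapshot* $Z$ holds a copy of the current trajectories. It is renewed in prescribed *refresh stages*.
- The *view* $V_i$ consists of the trajectories in $Z$ of robots in earlier blocks, and the current trajectories of the robots $j<i$ in the block of $i$.
- The graph $H$ has an arc $j\to i$ if $j<i$ lie in one block and some trajectory returned so far to $j$ conflicts with some trajectory returned so far to $i$. It is a growing subgraph of the interaction graph.
- The *ancestors* $A_i$ are the other robots that have a directed path to $i$ in $H$.
- The *reduced view* $V_i^-$ is obtained from $V_i$ by deleting the trajectories of those robots in the block of $i$ that are not in $A_i$.

Robot $i$ is *stable* if $\pi_i=B_i(V_i)$. It is *certified* if $\pi_i$ conflicts with no member of $V_i$ and was returned by an earlier call $B_i(Y)$ with $Y\subseteq V_i$. Certification can be checked without a call, and it implies stability by Proposition 2.2.

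**Algorithm 1: BD-RPP**

Initially all robots are pending, there are no current trajectories, and $Z$ is empty. For stages $t=1,2,\dots$:

1. **Plan.** Simultaneously, every pending robot without a pending ancestor sets $\pi_i\leftarrow B_i(V_i)$ and becomes idle.
2. **Refresh.** If $t$ is a refresh stage, set $Z\leftarrow\{\pi_1,\dots,\pi_n\}$.
3. **Audit.** Every idle robot that is not certified computes $p=B_i(V_i)$ and $p^-=B_i(V_i^-)$, with both arguments fixed at the start of this step. It keeps $\pi_i$. If $p\ne\pi_i$, it becomes pending.
4. **Propagate.** Every robot with a pending ancestor becomes pending.
5. If $t$ is a refresh stage and all robots are idle, stop.

The results of all calls, including audits, enter the definition of $H$. A stage takes three rounds.

### Properties

Steps 3 and 4 ensure the following invariant.

**(I)** *At the end of every stage, each idle robot is stable and has only idle ancestors.*

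When the algorithm stops, the snapshot is current and all robots are stable. Thus $\pi_i=B_i(\{\pi_1,\dots,\pi_{i-1}\})$ for all $i$, and the output is the centralized solution.

We first bound the time. Let $r(t)$ be the first refresh stage that is at least $t$. Define $T(i)$ as $1$ plus the maximum of the following numbers:

- zero;
- $T(j)$, for each predecessor $j$ in the block of $i$;
- $r(T(j))$, for each predecessor $j$ in an earlier block.

**Proposition 5.** At the end of every stage $t\ge T(i)$, robot $i$ is idle and holds $\pi_i^*$. Hence BD-RPP stops by stage $r(\max_iT(i))$.

*Proof.* Assume the claim for robots $1,\dots,i-1$, and put $t_0=T(i)-1$. The end of stage $0$ means the start of the algorithm.

From the end of stage $t_0$ on, every predecessor $j$ is represented in $V_i$ by $\pi_j^*$. Proposition 2.3 then gives $B_i(V_i)=\pi_i^*$. Every robot that ever becomes an ancestor of $i$ has a smaller value of $T$. It is therefore idle from the end of stage $t_0$ on.

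If $i$ is idle at the end of stage $t_0$, it holds $\pi_i^*$ by (I). Otherwise it obtains $\pi_i^*$ in step 1 of the next stage. In either case, neither an audit nor an ancestor can make it pending afterwards. ∎

**Proposition 6.** In an execution with $\rho$ refresh stages, every robot makes at most $7(b+\rho)$ calls.

*Proof.* Fix a robot $k$, and let $\alpha$ be the number of its calls in step 1.

*Planning calls.* Suppose that $k$ plans in stage $t$ and next becomes pending in stage $t'\ge t$. We claim that during stages $t,\dots,t'$ either a refresh occurs or $A_k$ grows.

Suppose that neither happens. All members of $A_k$ are idle at the start of stage $t$. By (I), they are also idle at the ends of stages $t,\dots,t'-1$. So none of them changes its trajectory in stages $t,\dots,t'$.

Since $k$ becomes pending, some $i\in A_k\cup\{k\}$ finds $p\neq\pi_i$ in its audit in stage $t'$. Let $V'$ be its view in that audit, and let $V$ be its view at the start of stage $t$. We have $\pi_i=B_i(V)$, by the planning call if $i=k$ and by (I) otherwise. Also $p=B_i(V')$.

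By Proposition 2.1, $\pi_i$ or $p$ conflicts with a member of $V\triangle V'$. As there was no refresh, this member belongs to a robot $j<i$ of the same block that changed its trajectory. Thus $j\notin A_k$. But $H$ now contains the arc $j\to i$, so $j\in A_k$. This contradiction proves the claim.

The intervals $[t,t']$ of different planning calls are disjoint, and $A_k$ grows at most $b-1$ times. Hence
$$\alpha\le1+\rho+(b-1)=b+\rho.$$

*Audits.* There are three kinds.

a) $p\ne\pi_k$. The robot becomes pending, and must plan before its next audit. There are at most $\alpha$ such audits.

b) $p=\pi_k\ne p^-$. By Proposition 2.2, $p^-$ conflicts with a member of $V_k\setminus V_k^-$. Its owner becomes a new ancestor. There are at most $b-1$ such audits.

c) $p=p^-=\pi_k$. Between two audits of this kind there is a refresh or a planning call of $k$. Otherwise $k$ stays idle, so its ancestors keep their trajectories, and the reduced view of the first audit is still contained in $V_k$ at the second. Then $k$ can be uncertified only because $\pi_k$ conflicts with $V_k$, which would give $p\ne\pi_k$. Since the first audit follows a planning call, there are at most $\alpha+\rho$ audits of this kind.

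The total number of calls is at most $\alpha+2(2\alpha+b+\rho)\le7(b+\rho)$. ∎

**Theorem 7.** Consider instances of depth at most $D$.

1. If $D$ is given, BD-RPP computes the centralized solution in at most $6D$ rounds, with at most $21\lceil\sqrt n\rceil$ calls per robot.
2. If $D$ is not given, it does so in at most $9D$ rounds, with $O(\sqrt{n\log n})$ calls per robot.

*Proof.* Unroll the definition of $T$ along a path that attains the maxima. This shows that $r(T(i))$ is obtained from $0$ by at most $D$ increments and at most $q$ applications of $r$.

For 1), take $b=\lceil\sqrt n\rceil$, so that $q\le b$. Refresh at the multiples of $\tau=\lceil D/q\rceil$. Then $r(t)\le t+\tau-1$, so there are at most $D+q(\tau-1)<2D$ stages. Therefore $\rho\le2D/\tau\le2q$, and Proposition 6 gives at most $21b$ calls per robot.

For 2), refresh at stages $t_1=1$ and $t_{s+1}=t_s+\lceil t_s/q\rceil$. Then $r(t)\le(1+1/q)t$, so there are at most $(1+1/q)^qD<3D$ stages. The depth never exceeds $n$, so there are also fewer than $3n$ stages. Since $t_s\ge(1+1/q)^{s-1}\ge2^{(s-1)/q}$, we have $\rho\le1+q\log_2(3n)$. Take $b=\lceil\sqrt{n\log_2(3n)}\rceil$ and apply Proposition 6. ∎

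### Lower Bound

In the hard instance, each robot has a hidden level. It can find its final trajectory only after all higher-priority robots of smaller level have found theirs. A protocol that is short of time must try most robots at almost every level up to their own.

**Theorem 8.** Let $d,R$ be positive integers with $Rd\le n$. Suppose that a protocol, possibly randomized, solves every instance with $n$ robots and depth at most $d$ within $R$ rounds. Then on some such roadmap instance in a valid infrastructure, its expected number of calls is at least
$$\frac{nd}{2}\Bigl(1-\frac{Rd}{n}\Bigr)^2 .$$

*Proof.* *The instance.* Choose levels $\ell(1),\dots,\ell(n)$ independently and uniformly from $\{1,\dots,d\}$. Robot $i$ has an option $o_{ij}$ for each $j<i$ with $\ell(j)<\ell(i)$. These are ordered lexicographically by $(\ell(j),j)$ and followed by a last option $f_i$. The only conflicts are between $o_{ij}$ and $f_j$.

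Proposition 3 realizes this list system. Its depth is at most $d$. By induction on $i$, its only conflict-free selection is $f_1,\dots,f_n$. We let the protocol see the names of the returned options, which determine all equalities and conflicts.

For a call $B_i(X)$, let $j^*$ minimize $(\ell(j),j)$ among the robots $j<i$ with $f_j\notin X$. The answer is $o_{ij^*}$ if $j^*$ exists and $\ell(j^*)<\ell(i)$. Otherwise it is $f_i$.

Call robot $j$ *open* in round $t$ if $f_j$ was not returned in an earlier round. Let $h_i(t)$ be the least level of an open robot $j<i$, or $\infty$ if there is none. This is nondecreasing in $t$. An open robot $j$ has $f_j\notin X$, so a call of $i$ made while $h_i(t)<\ell(i)$ returns $o_{ij^*}$.

Call robot $i$ *exposed* in round $t$ if it is open and $\ell(i)<h_i(t)$. The robots exposed in one round have distinct levels. Hence at most $Rd$ robots are ever exposed.

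*Varying one level.* Fix $i$, the random bits of the protocol, and all levels except $\ell(i)$. Let $E_a$ be the execution with $\ell(i)=a$. Let $t_a$ be its first round $t$ in which

- $h_i(t)>a$, or
- $h_i(t)=a$ and robot $i$ makes a call.

Such a round exists because $i$ must obtain $f_i$. All earlier calls of $i$ have $h_i(t)<a$, so $i$ is open in round $t_a$.

We claim that $E_a$ and $E_d$ agree before round $t_a$. Suppose that they agree before some round $t<t_a$. In round $t$ they make the same calls and have the same value $h_i(t)\le a$. The answers are also the same:

- Calls of robots $k<i$ do not involve $\ell(i)$.
- A call of $i$ has $h_i(t)<a\le d$, so it returns the same $o_{ij^*}$ in both executions.
- Consider a call of $k>i$. Some open robot $j<i$ has level at most $a$, and it precedes $i$ lexicographically in both executions. So $j^*\ne i$, and both $j^*$ and the answer are unchanged.

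This proves the claim. The two executions therefore also have the same calls and the same value of $h_i$ in round $t_a$.

Let $S\subseteq\{1,\dots,d\}$ be the set of finite values that $h_i$ takes at the calls of $i$ in $E_d$. We draw two conclusions.

First, if $a\notin S$, then round $t_a$ is of the first type. So $i$ is exposed in $E_a$.

Second, robot $i$ makes at least $|S\cap[1,a]|$ calls in $E_a$. Indeed, let $s\in S$ and $s\le a$. By monotonicity of $h_i$ and the definition of $t_a$, the first call of $i$ in $E_d$ with $h_i=s$ occurs by round $t_a$. It therefore occurs in $E_a$ too.

*Averaging.* Put $\sigma=|S|/d$ and average over $a$. Robot $i$ is exposed with probability at least $1-\sigma$. Its expected number of calls is at least
$$\frac1d\sum_{a\in S}|S\cap[1,a]|=\frac{|S|(|S|+1)}{2d}\ge\frac d2\,\sigma^2 .$$
Now average over a uniformly chosen $i$, the other levels, and the random bits. The bound on exposed robots gives $\mathbb E\sigma\ge1-Rd/n$. The expected total number of calls is at least
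$$\frac{nd}{2}\,\mathbb E\sigma^2\ge\frac{nd}{2}\Bigl(1-\frac{Rd}{n}\Bigr)^2 .$$
Some choice of levels attains at least this average. ∎

**Corollary 9.** Fix an integer $c\ge6$. Let $Q(n,D)$ be the least worst-case expected number of calls needed to solve all instances of depth at most $D$ within $cD$ rounds. Then
$$Q(n,D)=\Theta(nD)\quad\text{for }D\le\sqrt n,\qquad\text{and}\qquad\max_DQ(n,D)=\Theta(n^{3/2}).$$
The same holds if the centralized solution is required.

*Proof.* Theorem 7 gives $Q(n,D)\le n\min\{6D,\,21\lceil\sqrt n\rceil\}$, with the centralized solution as output.

Put $d=\min\{D,\lfloor n/(2cD)\rfloor\}$. If $d\ge1$, Theorem 8 gives $Q(n,D)\ge nd/8$. Always $Q(n,D)\ge n$. For $D\le\sqrt n$ we have $d\ge\lfloor D/(2c)\rfloor$, so $Q(n,D)=\Omega(nD)$. Taking $D=\lfloor\sqrt n\rfloor$ gives the lower bound on the maximum. ∎

Thus, among protocols with $O(D)$ rounds, the number of calls of SD-RPP is optimal up to a constant factor when $D\le\sqrt n$. Its quadratic worst case on deeper instances is avoidable.

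## V. Groupwise Decentralized Planning

Čáp et al. connect the speed-up in their experiments with independent conflict clusters. If the clusters were known, each could be planned sequentially, in $m$ rounds and with $n$ calls in total. We now determine the cost of meeting the same deadline when neither the clusters nor $m$ are known.

Our algorithm merges conflicting groups, as in independence detection [7]. Its distinctive feature is that a merged group does not restart: it continues from the current round number.

**Algorithm 2: GD-RPP**

Initially every robot is a group by itself. For rounds $t=1,2,\dots$:

1. If every group has fewer than $t$ members, stop.
2. In every group with at least $t$ members, the $t$-th member in priority order plans against the current trajectories of the first $t-1$ members. It adopts the result.
3. Merge two groups whenever a trajectory ever returned in one conflicts with a trajectory ever returned in the other.

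### Properties

Let $\nu(k)$ be the number of ones in the binary expansion of $k$, and put
$$w(n)=\sum_{k=0}^{n-1}\bigl(1+\nu(k)\bigr).$$
We use two known facts about this sum [15], [16]. First,
$$w(a+b)\ge w(a)+w(b)+\min\{a,b\}.\tag{1}$$
Second, $w(n)=\frac n2\log_2n+O(n)$ and $w(n)\le n+\frac n2\log_2n$, with equality in the latter for powers of two.

**Theorem 10.** GD-RPP computes the centralized solution in at most $m$ rounds, with at most $w(n)$ calls.

*Proof.* Every group lies in one component of the interaction graph. This gives the bound on rounds.

For a set $F$ of robots, let $\Pi(F)$ be the result of running their planners in priority order, each against the earlier results in $F$. Suppose that $F$ is divided into parts whose solutions are mutually conflict-free. Then the union of these solutions is $\Pi(F)$, by Proposition 2.2 and induction on priority.

**Induction assumption:** After round $t-1$, the first $\min\{t-1,|G|\}$ members of every group $G$ hold their trajectories from $\Pi(G)$.

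**Base step:** After round 1, every robot holds $B_i(\emptyset)$. This is correct for the first member of each group.

**Induction step (round $t\ge2$):** After step 2, the statement for $t$ holds in each old group. Let $G$ be a group after step 3, and let $F$ consist of its first $\min\{t,|G|\}$ members. The set $F$ meets each old group in an initial segment of that group.

If $F$ lies in one old group, we are done. Otherwise each of these segments has at most $t-1$ members, so no robot of $F$ planned in round $t$. Their trajectories were already present before this round and had not caused their groups to merge. The solutions of the segments are therefore mutually conflict-free, and their union is $\Pi(F)$. This is the restriction of $\Pi(G)$ to $F$.

At termination every group $G$ holds $\Pi(G)$, and different groups do not conflict. The output is therefore the centralized solution.

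To count calls, write $x^+=\max\{x,0\}$. After round $t$, define
$$\Phi(G)=(\text{calls made so far by members of }G)+(|G|-t)^+ .$$
Initially $\Phi(G)=1=w(1)$. Advancing to the next round and performing step 2 does not change $\Phi$. Merging groups of sizes $a\ge b$ increases the sum of their values by
$$(a+b-t)^+-(a-t)^+-(b-t)^+\le b.$$
By (1), the inequality $\Phi(G)\le w(|G|)$ is preserved. Summing over the final groups and using (1) again gives at most $w(n)$ calls. ∎

### Lower Bound

No protocol that meets the same deadline saves even one call in the worst case.

**Theorem 11.** For every $n$ there is a roadmap instance $I$ in a valid infrastructure with the following property. If a protocol, possibly randomized, solves every instance with $n$ robots within as many rounds as its cluster size, then it makes at least $w(n)$ calls on $I$.

*Proof.* In this proof, number the robots $0,\dots,n-1$. Put $u_k(i)=2^k\lfloor i/2^k\rfloor$. For $s\ge0$, define a list system $I_s$, realized by Proposition 3:

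- The options of robot $i$ are the pairs $(i,u)$, where $u$ runs through the distinct values among $u_0(i),\dots,u_s(i)$ in decreasing order.
- If $(i,u)$ is an option with $u<i$, then $(i-1,u)$ is also an option. We declare $(i-1,u)$ to conflict with all options of $i$ that precede $(i,u)$.

Let $I=I_s$ for any $s$ with $2^s\ge n$. In $I$, robot $i$ has $1+\nu(i)$ options. It suffices to show that the protocol obtains all of them.

Call $i-u+1$ the *age* of $(i,u)$. Suppose that $B_i(X)=(i,u)$ with $u<i$. The option immediately before $(i,u)$ is blocked by some $(i-1,v)\in X$ with $v\le u$. Since $(i,u)$ is not blocked, $v=u$. By induction, in any of these systems, an option of age $a$ is not returned before round $a$.

The options of $I_s$ are exactly the options of $I$ of age at most $2^s$, and they form a prefix of each list. Suppose that two of them conflict in $I$ but not in $I_s$. The higher-priority one is then some $(i-1,u)$ for which $(i,u)$ is absent from $I_s$. Its age is at least $2^s$, so it can affect neither the choice of a call nor its answer in the first $2^s$ rounds. With the random bits fixed, the protocol therefore makes the same calls and receives the same answers on $I$ and $I_s$ during these rounds.

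In $I_s$, conflicts stay within aligned intervals of $2^s$ robots, so the protocol must finish within $2^s$ rounds. The first robot of each interval has a single option. By induction along the interval, the only conflict-free selection gives each robot $i$ the option $(i,u_s(i))$.

These options are thus returned within $2^s$ rounds on $I_s$, and hence also on $I$. This holds for every $s$, so all $w(n)$ options of $I$ are returned. ∎

### Limitations

The lower bounds of Sections III–V use artificial roadmaps. We do not claim them for grids or for planners that optimize over the whole free space. Theorems 8 and 11 also depend on the protocol model: they do not cover methods that inspect the planners' maps or change the priorities. Theorem 11 concerns a deadline of exactly $m$ rounds, and we do not extend it to $O(m)$ rounds.

We count planner calls and treat conflict tests as free. Our algorithms keep old trajectories and test them against new ones, which may matter when planning is cheap.

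## VI. Conclusion

With reliable broadcast and consistent, optimal black-box planners that never fail, decentralized prioritized planning can return the centralized solution in a number of rounds proportional to the interaction depth. Given a bound on the depth, the worst-case price is $\Theta(\sqrt n)$ calls per robot. Finishing within as many rounds as the largest cluster has robots costs exactly $w(n)$ calls in the worst case, about $\frac12\log_2n$ per robot. Replanning at every conflict, as AD-RPP does, can cost exponentially many.

Two gaps remain. For $D$ much larger than $\sqrt n$, our bounds on $Q(n,D)$ are $\Omega(n^2/D)$ and $O(n^{3/2})$. We also do not know whether the factor $\sqrt{\log n}$ is needed when the depth is unknown.
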